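# Subexponential Exploration for Reinforcement Learning with Only a Realizable $Q^*$ via Approximate Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Realizability of the optimal action-value function $Q^*$ is the most basic assumption in reinforcement learning (RL) with function approximation. With linear features and polynomially many actions, it is known to require $2^{\Omega(\sqrt H)}$ samples, where $H$ is the horizon. However, a comparable upper bound is known only for deterministic transitions. We close this gap for online RL with arbitrary stochastic transitions.

We design a Feel-Good posterior sampling algorithm that calls approximate samplers one stage at a time. With $A$ actions and a class of eluder dimension $d_E$, its regret over $K$ episodes is $\exp(O(\sqrt{H\ln A\,\ln(d_E\ln K)}))\sqrt K$ up to polynomial factors, plus an explicit sampling error term. No completeness or coverage assumption is needed. A lower bound shows that the exponent is optimal up to a constant factor over a wide range of parameters. For $d$-dimensional linear classes, we replace the posterior by a moment tensor. The resulting algorithm has both sample complexity and running time $\exp(O(\sqrt{H\ln(AH)\ln(2dH)}))$, up to polynomial factors.

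## 1 Introduction

Exploration in a large state space requires a function class that generalizes across states. Most guarantees ask this class to be closed under Bellman backups (Wang et al., 2020; Dann et al., 2021), or place structure on the dynamics. A much weaker requirement is that the class merely contain $Q^*$. Wen & Van Roy (2013) showed that this suffices in fully deterministic systems if the class has small eluder dimension.

Noise changes the answer. For linear classes, Weisz et al. (2021) proved a $2^{\Omega(\min(d,H))}$ lower bound using exponentially many actions. With few actions, Weisz et al. (2022) obtained $2^{\Omega(\min(d^{1/4},\sqrt H))}$, while uniform exploration costs about $A^H$ episodes. Kane et al. (2023) gave an $\exp(\tilde O(\sqrt H))$ algorithm for linear values and deterministic transitions, where any state can be revisited. For stochastic transitions, all upper bounds that we know of are exponential in $H$ or in the dimension. It has therefore remained open whether the worst-case exponent is $\sqrt H$ or $H$.

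Our starting point is the work of Ishfaq et al. (2024). They implement Feel-Good Thompson Sampling (FGTS; Zhang, 2022; Dann et al., 2021) with an approximate sampler at each stage. They then split the regret into an exact-sampling term and a term governed by total variation errors. Their analysis assumes Bellman completeness. Without it, the regression targets are misspecified, and errors can multiply at every stage.

We keep the stage-wise approximate samplers and the regret decomposition, and redesign the Feel-Good posterior so that errors multiply only once every $\ell$ stages. This costs a power of $A^\ell$, paid once. Balancing the two effects gives the exponent $\sqrt H$.

### 1.1 Key Contributions

- We give an FGTS algorithm for any class that contains $Q^*$ and has bounded eluder dimension. Its regret is subexponential in $H$, with explicit dependence on the sampling error (Theorem 4.4).
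- For linear classes, we give an algorithm that uses no sampling oracle, whose sample complexity and running time are both subexponential in $H$ (Theorem 4.8).
- We prove a matching lower bound for general classes. For $(AH)^8\le d_E\le A^H$, the minimax sample complexity is $\exp(\Theta(\sqrt{H\ln A\ln d_E}))$ (Corollary 4.11).

### 1.2 Additional Related Work

Polynomial guarantees are available under further assumptions. These include low Bellman eluder dimension (Jin et al., 2021), linearity of both $Q^*$ and $V^*$ (Du et al., 2021), and linear Bellman completeness (Golowich & Moitra, 2024; Fan, 2026). A constant suboptimality gap does not suffice (Wang et al., 2021). TensorPlan is polynomial for a fixed number of actions, but under $Q^*$-realizability it needs a simulator and deterministic transitions (Weisz et al., 2022).

Several of our ingredients have precedents. The trade-off between exhaustive search inside blocks of stages and extrapolation between blocks comes from Kane et al. (2023). Testing Bellman residuals on level sets of candidate functions is related to Xie & Jiang (2021). Our posterior update draws on specialist experts (Freund et al., 1997) and importance weighting (Auer et al., 2002). Choosing a forecast that neutralizes a weighted family of tests is the principle of defensive forecasting (Vovk et al., 2005). Propagation of $L_p$ errors was studied by Munos (2007). The geometric decay in our lower bound follows Weisz et al. (2021).

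## 2 Preliminary

We consider an episodic Markov decision process (MDP) with state space $\mathcal S$, action set $\mathcal A$ of size $A\ge2$, and horizon $H$. Transitions and rewards may be stochastic and stage dependent. Rewards are nonnegative and sum to at most $1$ on every trajectory. The optimal values satisfy

$$Q_h^*(x,a)=\mathbb E[r_h+V^*_{h+1}(x_{h+1})\mid x_h=x,a_h=a],\qquad V_h^*(x)=\max_aQ_h^*(x,a),\qquad V^*_{H+1}=0 .$$

The agent has no simulator. In episode $k$ it receives $x_1^k$ from a fixed distribution and executes a policy $\pi^k$, which may be randomized and history dependent. Its regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)\big].$$

For each stage, the agent is given a class $\mathcal Q_h$ of functions $\mathcal S\times\mathcal A\to[-1,1]$ and a prior $p_0^h$ on it.

### 2.1 Notations

We write $z_h=(x_h,a_h)$, $R_h=\sum_{h'\ge h}r_{h'}$, $t_+=\max(t,0)$ and $q(\chi)=\int\chi\,dq$. Superscripts index episodes and are dropped when clear. The expectation $\mathbb E_k$ is conditional on the first $k-1$ episodes and on $x_1^k$. Vectors and tensors carry the Euclidean norm, and $\tilde O$ hides logarithmic factors.

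## 3 Algorithm Design

Fix a block length $\ell\in[H]$. We call the stages $1,\ell+1,2\ell+1,\dots$ *anchors*. The block of anchor $j$ consists of the stages $j\le h<j^+$, where $j^+=\min(j+\ell,H+1)$.

The algorithm takes a failure probability $\zeta\in(0,1)$, a sampler accuracy $\delta\le1/4$, and the prior complexity $\kappa$ of Definition 4.3. Set

$$\Lambda=A^\ell,\qquad \iota=\kappa+2\ln\frac{5H}{\zeta},\qquad \eta=\sqrt{\frac{\iota}{\Lambda K}},\qquad \beta=\ell\big(107\sqrt{\Lambda K\iota}+6\Lambda\delta K\big).$$

For $h$ in the block of $j$, set $\gamma_h=6\eta\Lambda A^{-(h-j)}$. We assume $K\ge144\Lambda\iota$, since otherwise our regret bound exceeds $K$ and holds for any algorithm.

> **Algorithm 1: Block Feel-Good Sampling**
>
> Initialize $q_h^1=p_0^h$. In each episode $k$, for $h=1,\dots,H$:
>
> 1. If $h$ is an anchor, draw $\lceil\log_2K\rceil$ approximate samples from (2) for each action $a$. Let $U_h(a)$ be the maximum of $0$ and their scores, and let $U_h=\max_aU_h(a)$. Let $\mathcal A_h$ consist of one maximizing action, and set $\bar\omega_h=1/2$.
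> 2. If $h$ is not an anchor, set $\mathcal A_h=\mathcal A$ and $\bar\omega_h=\omega_{h-1}$.
> 3. Draw $\lceil\eta^{-2}\rceil$ approximate samples from $q_h^k$, with empirical measure $\hat q$.
> 4. For $u_h\in[-1,1]$ and $\vartheta\in[0,1]$, define
> $$\chi_{h,a}(f)=\mathbf 1\{f(x_h,a)>u_h\}+\vartheta\,\mathbf 1\{f(x_h,a)=u_h\},\qquad \omega_h(a)=\hat q(\chi_{h,a})+\gamma_h .$$
> Choose $(u_h,\vartheta)$ so that $\sum_{a\in\mathcal A_h}\omega_h(a)=\bar\omega_h$.
> 5. Play $a_h=a\in\mathcal A_h$ with probability $\omega_h(a)/\bar\omega_h$. Set $\omega_h=\omega_h(a_h)$ and $\chi_h=\chi_{h,a_h}$.
>
> After the episode, update every $q_h^k$ by (1).

Step 4 is feasible. As $(u_h,\vartheta)$ varies, $\sum_a\hat q(\chi_{h,a})$ takes every value in $[0,|\mathcal A_h|]$. The required value is $1/2-\gamma_h$ at an anchor and $\omega_{h-1}-\gamma_{h-1}$ elsewhere, and both lie in $[0,1/2]$.

### 3.1 Feel-Good Posteriors

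Let $v_h=U_h$ at anchors and $v_h=u_h$ elsewhere, with $v_{H+1}=U_{H+1}=0$. The target at stage $h$ is $y_h=r_h+v_{h+1}$. The posterior update is

$$q_h^{k+1}(df)\propto\frac{q_h^k(df)}{1-\eta g_h^k(f)},\qquad g_h(f)=\frac{\chi_h(f)(y_h-u_h)}{\omega_h}.\tag{1}$$

Since $|y_h-u_h|\le3$ and $\omega_h\ge6\eta$, we have $|\eta g_h|\le1/2$. The numerator of $g_h$ equals

$$\underbrace{(f(z_h)-u_h)_+}_{\text{Feel-Good term}}-\underbrace{\chi_h(f)\,(f(z_h)-y_h)}_{\text{temporal-difference error}} .$$

Thus a hypothesis is rewarded for exceeding the threshold, and its prediction is tested only when it reaches the threshold.

At an anchor $j$, the score and the posterior for action $a$ are

$$\mathrm{sc}(f)=f(x_j^k,a)-\Big(\sum_{s<k}|f(z_j^s)-u_j^s|-T_j^k\Big)_+,\qquad q(df)\propto p_0^j(df)\,e^{K(\kappa+2)\,\mathrm{sc}(f)}.\tag{2}$$

The tolerance $T_j^k=\beta+\sum_{s<k}(U^s_{j^+}-R^s_{j^+})$ tracks the observed overestimation at the next anchor.

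### 3.2 Approximate Samplers

A sampler is *$\delta$-accurate* if, conditionally on the past, it returns independent draws from a law within total variation distance $\delta$ of its target. Any sampler with this guarantee may be used, and each target involves only one class $\mathcal Q_h$. We do not claim that such samplers are fast for every class. Section 4.3 treats computation for linear classes.

## 4 Theoretical Analysis

We first bound the regret for general classes and isolate the role of the sampling error. We then turn to linear classes and to the lower bound. Proofs are in the appendices.

### 4.1 Regret Bound for General Function Classes

**Assumption 4.1 (Realizability).** $Q_h^*\in\mathcal Q_h$ for all $h\in[H]$.

**Definition 4.2 (Eluder dimension; Russo & Van Roy, 2013).** A sequence $z_1,\dots,z_n$ is *$t$-independent* for a class if, for each $i$, some pair $f,f'$ in the class satisfies $\sum_{s<i}(f-f')^2(z_s)\le t^2$ and $|(f-f')(z_i)|>t$. The eluder dimension at scale $\epsilon$ is the largest length of a $t$-independent sequence with $t\ge\epsilon$. We let $d_E\ge1$ bound this quantity for every $\mathcal Q_h$ at scale $1/K$.

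**Definition 4.3 (Prior complexity).** Let $\mathcal B_h=\{f\in\mathcal Q_h:\|f-Q_h^*\|_\infty\le1/K\}$. We let $\kappa$ be a known number with $p_0^h(\mathcal B_h)\ge e^{-\kappa}$ for all $h$.

For finite classes with uniform priors, one can take $\kappa=\max_h\ln|\mathcal Q_h|$.

**Theorem 4.4.** *Under Assumption 4.1, let $D=6d_E\ln K$, where $K\ge 3$. With $\delta$-accurate samplers, Algorithm 1 satisfies, with probability at least $1-\zeta$,*

$$\mathrm{Regret}(K)\le \underbrace{107\,\ell D^{\lceil H/\ell\rceil}\sqrt{A^\ell K\iota}}_{R_{\rm exact}}+\underbrace{6\,\ell D^{\lceil H/\ell\rceil}A^\ell K\delta}_{R_{\rm sample}} .$$

*If $\ell=\min\{H,\lceil\sqrt{H\ln D/\ln A}\,\rceil\}$ and $\delta\le\eta$, then*

$$\mathrm{Regret}(K)\le113\,DH\exp\Big(\tfrac32\sqrt{H\ln A\ln D}\Big)\sqrt{AK\iota}.\tag{3}$$

**Remark 4.5.** The theorem assumes nothing about the dynamics, or about the Bellman backup of any function other than $Q^*$. Returning $\pi^k$ for a uniformly random $k$ converts (3) into a sample complexity bound.

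### 4.2 Analysis of Errors Induced by Approximate Samplers

At an anchor, accuracy $1/4$ suffices for sampling from (2). The sampler for (1) affects the analysis only through the following quantity.

**Proposition 4.6.** *For every $k$ and $h$,*

$$\mathbb E_k\Big[\frac1{\omega_h}\Big]\le\Lambda,\qquad \mathbb E_k\Big[\frac{|q_h^k(\chi_h)-\omega_h|}{\omega_h}\Big]\le\Lambda(14\eta+\delta).$$

### 4.3 Applications to Linear $Q^*$

| Result | Transitions | Values | Complexity in $H$ | Running time |
|---|---|---|---|---|
| Uniform exploration | stochastic | linear $Q^*$ | $A^{O(H)}$ | same order |
| Kane et al. (2023), $A=3$ | deterministic | linear $Q^*,V^*$ | $\exp(\tilde O(\sqrt H))$ | same order |
| Theorem 4.4 | stochastic | $Q^*$ in a low-eluder class | $\exp(\tilde O(\sqrt H))$ | needs samplers |
| Theorem 4.8 | stochastic | linear $Q^*$ | $\exp(\tilde O(\sqrt H))$ | same order |

*Table 1: Upper bounds at constant accuracy, when the other problem parameters are polynomial in $H$.*

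**Assumption 4.7 (Linear $Q^*$).** $Q_h^*(x,a)=\langle\theta_h^*,\phi_h(x,a)\rangle$, where $\phi_h(x,a)\in\mathbb R^d$, $\|\phi_h(x,a)\|\le1$, and $\|\theta_h^*\|\le B$ for a known $B\ge1$. Features are observed at visited states.

The posterior (1) need not be log-concave even here, so we make three changes. We replace the threshold tests by $p$-th powers. We replace the posterior by a tensor $\Xi_h$ that plays the role of its $p$-th moment but need not come from a distribution. Finally, we replace the anchors by confidence ellipsoids.

For a target accuracy $\varepsilon\in(0,1]$, set $\alpha=1/(H+1)$ and $L=20Hd^{3/2}$. Let $p$ be the smallest even integer that is at least $\sqrt{H\ln(A/\alpha)/\ln(2L)}$, and set

$$\lambda=(A/\alpha)^{1/p},\quad \bar w=8dB,\quad C_0=7\lambda\bar w,\quad \tau=\frac{\varepsilon}{8AH^3},\quad \rho=\frac{\tau}{L\lambda^H},$$

$$N_0=1+Hd\Big\lceil\log_2\frac{2B}\rho\Big\rceil,\quad \zeta'=\frac{\zeta}{3HN_0},\quad n=\Big\lceil\Big(\frac{11C_0L(2L)^p}{\rho}\Big)^2\ln\frac1{\zeta'}\Big\rceil .$$

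**Ellipsoids.** Stage $h$ keeps $\mathcal E_h=\{\hat\theta_h+S_hv:\|v\|\le1\}$, initially the centered ball of radius $2B$. Write $\hat f_h=\langle\hat\theta_h,\phi_h\rangle$ and $w_h=\|S_h^\top\phi_h\|$, and let $\hat\pi$ be greedy for $\hat f$. The operation $\mathrm{Cut}_h(g,t)$ replaces $\mathcal E_h$ by

$$\Big\{\theta:\Big(1-\frac1{2d}\Big)\|S_h^{-1}(\theta-\hat\theta_h)\|^2+\frac{8(\langle g,\theta\rangle-t)^2}{\|S_h^\top g\|^2}\le1\Big\}.$$

**Forecasts.** At state $x_h$, for each action $a$, abbreviate $\hat f=\hat f_h(x_h,a)$ and $w=w_h(x_h,a)$. Define

$$c_a(m)=(\hat f-m,\;S_h^\top\phi_h(x_h,a))\in\mathbb R^{d+1},\qquad P_a(m)=\langle\Xi_h,c_a(m)^{\otimes p}\rangle .$$

Choose $m_{h,a}\in[\hat f-w,\hat f+w]$ by the first rule that applies:

- (i) If $P_a'(\hat f+w)\le0$, take $m_{h,a}=\hat f+w$.
- (ii) If $P_a'(\hat f-w)\ge0$, take $m_{h,a}=\hat f-w$.
- (iii) Otherwise $P_a'$ changes sign on the interval. Use bisection to find $m_{h,a}$ with $|P_a'(m_{h,a})|\le(\rho/L)^{p-1}/n$.

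The radius at $x_h$ is

$$b_h=\max_a\max\Big\{P_a(m_{h,a})_+^{1/p},\ \frac{w_h(x_h,a)+\rho}{L}\Big\},$$

and $a_h^\dagger$ denotes a maximizing action. We set $b_{H+1}=m_{H+1,a}=0$.

**Tensor update.** Let $m_h,c,P$ refer to the action played, and let $y_h=r_h+\max_am_{h+1,a}$. Set $\Delta_1$ to $-C_0$, $C_0$ or $y_h-m_h$ in cases (i), (ii) and (iii), respectively. Set $\Delta_2=\lambda b_{h+1}-b_h$ if $P(m_h)\ge0$, and $\Delta_2=C_0$ otherwise. Define

$$\Gamma_h=-\frac{\Delta_1}{b_h^{p-1}}\,\frac{d}{dm}c(m)^{\otimes p}\Big|_{m=m_h}+\frac{(p-1)\Delta_2}{b_h^p}\,c(m_h)^{\otimes p}.$$

Add $\Gamma_h/(2pC_0L^p\sqrt n)$ to $\Xi_h$, and project onto the centered ball of radius $2^{p/2}$.

> **Algorithm 2: Exploration with Moment Tensors**
>
> Repeat the following epoch, aborting if $N_0$ cuts have been made.
>
> 1. While $\|S_h^\top \mathbf e_i\|>8\sqrt dB$ for some $h$ and some coordinate vector $\mathbf e_i$, apply $\mathrm{Cut}_h(\mathbf e_i,0)$.
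> 2. Reset every $\Xi_h$ to $0$ and run $n$ episodes. In each, draw $J$ uniformly from $[H]$ and follow $\hat\pi$ at stages $h<J$. At stages $h\ge J$, play $a_h^\dagger$ with probability $1-\alpha$ and a uniform action otherwise. After each episode, update $\Xi_h$ for $h\ge J$.
> 3. Let $W_h=\sum_kw_h(z_h^k)$. Here and below, sums at stage $h$ run over the episodes of this epoch with $J\le h$. If $\max_h\lambda^hW_h\le\tau n$, return $\hat\pi$.
> 4. Otherwise take a maximizing $h$, and write $\phi^k=\phi_h(z_h^k)$. Choose the coordinate $i$ that maximizes $\sum_k|(S_h^\top\phi^k)_i|$, and let $s_k$ be the sign of $(S_h^\top\phi^k)_i$. Apply $\mathrm{Cut}_h(\sum_ks_k\phi^k,\ \sum_ks_km_h^k)$.

**Theorem 4.8.** *Under Assumption 4.7, with probability at least $1-\zeta$, Algorithm 2 returns a policy with $\mathbb E[V_1^*(x_1)-V_1^{\hat\pi}(x_1)]\le\varepsilon$. Its number of episodes and its number of real arithmetic operations are both at most*

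$$\frac{\mathrm{poly}\big(d,A,H,B,\ln\frac2{\varepsilon\zeta}\big)}{\varepsilon^2}\,\exp\Big(O\big(\sqrt{H\ln(AH)\ln(2dH)}\big)\Big).$$

**Remark 4.9.** Weisz et al. (2022) prove that $2^{\Omega(\min(d^{1/4},\sqrt H))}$ queries are necessary under linear $Q^*$ when $A\ge\min(d^{1/4},\sqrt H)$, even with a simulator. Hence, for $H^2\le d\le\mathrm{poly}(H)$ and $\sqrt H\le A\le\mathrm{poly}(H)$, the exponent in Theorem 4.8 is optimal up to a factor $O(\ln H)$.

### 4.4 A Matching Lower Bound for General Function Classes

**Theorem 4.10.** *There is an absolute constant $H_0$ such that the following holds for $H\ge H_0$, $A\ge2$ and $(AH)^8\le d_E\le A^H$. There are classes $\mathcal Q_h$ with $\ln|\mathcal Q_h|\le d_E$ and eluder dimension at most $d_E$ at every scale, and a family of MDPs satisfying Assumption 4.1 with $V_1^*=1$. Every algorithm that uses at most $\exp(\frac1{16}\sqrt{H\ln A\ln d_E})$ episodes returns, on some MDP in the family, a policy of expected value at most $1/4$.*

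**Corollary 4.11.** *In this parameter range, with $H_0$ sufficiently large, consider all realizable classes whose eluder dimension and log-cardinality are at most $d_E$. The minimax number of episodes needed for expected suboptimality $1/2$ is $\exp(\Theta(\sqrt{H\ln A\ln d_E}))$.*

## 5 Conclusion

We showed that realizability and bounded eluder dimension permit subexponential online exploration in stochastic MDPs with few actions, and we determined the exponent. For linear classes, the same rate is attainable in running time, up to logarithmic factors in the exponent.

Our hard classes are nonlinear, so Theorem 4.10 does not give the rate for linear classes with a constant number of actions. It would also be useful to obtain the regret guarantee of Algorithm 1 at the computational cost of Algorithm 2.

## A Regret Analysis

### A.1 Proof of the Main Result

**Proof of Theorem 4.4.** We use Lemmas A.1–A.3 below. For an anchor $j$, let $X_j=U_j-R_j\in[-1,1]$, with $X_{H+1}=0$. Abbreviate $Q_h^*(z_h)$ to $Q_h^*$, and define

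$$F_h^k=\mathbb E_k\Big[\frac{(Q_h^*-u_h)_+}{\omega_h}\Big],\qquad \tilde F_h^k=\mathbb E_k\Big[\frac{(V^*_{h+1}(x_{h+1})-v_{h+1})_+}{\omega_h}\Big].$$

Call episode $k$ *valid* if $\sum_{s<k}|Q_j^*(z_j^s)-u_j^s|\le T_j^k-1$ for every anchor $j$. Episode $1$ is valid.

*Step 1: the good event.* We require the conclusion of Lemma A.1 at every stage. We also require the following bounds for all $k\le K$.

- For each anchor, the partial sums of $|Q_j^*-u_j|-X_{j^+}$ and of $Q_j^*-R_j-X_{j^+}$ exceed the sums of their conditional means by at most $2\sqrt{K\iota}$.
- $\sum_{s\le k}(\mathbb E_sX_1-X_1^s)\le\sqrt{K\iota}$.

These variables lie in intervals of lengths $4$, $4$ and $2$. By the maximal Azuma–Hoeffding inequality, each bound fails with probability at most $e^{-\iota/2}\le\zeta/(5H)$. The good event therefore has probability at least $1-\zeta$, and we work on it.

*Step 2: telescoping in a block.* Suppose that episodes $1,\dots,k$ are valid, and let $s\le k$. If $h$ and $h+1$ are in the same block, averaging over $a_{h+1}$ gives

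$$F^s_{h+1}=\mathbb E_s\Big[\frac{\sum_a(Q^*_{h+1}(x_{h+1},a)-u_{h+1})_+}{\omega_h}\Big]\ge\tilde F_h^s .$$

If $h$ ends a block, Lemma A.2 and Proposition 4.6 give $\tilde F_h^s\le3\Lambda/K$. At the anchor we have $\omega_j=1/2$, and

$$\sum_{j\le h<j^+}(y_h-u_h)=R_j+X_{j^+}-u_j .$$

Sum Lemma A.1 over the block, and use $2t_+-t=|t|$ and $\Lambda\le\sqrt{\Lambda K\iota}/12$. This gives

$$\sum_{s\le k}\mathbb E_s\big[\,|Q_j^*-u_j|+(Q_j^*-R_j)-X_{j^+}\big]\le\ell\big(104\sqrt{\Lambda K\iota}+6\Lambda\delta K\big).$$

No policy has expected return above $Q^*$, so $\mathbb E_s[Q_j^*-R_j]\ge0$. We may therefore drop either of the first two terms on the left. Step 1 then yields

$$\sum_{s\le k}|Q_j^*(z_j^s)-u_j^s|\le T_j^{k+1}-1,\qquad \sum_{s\le k}\big(Q_j^*(z_j^s)-R_j^s\big)\le T_j^{k+1}.\tag{4}$$

Thus episode $k+1$ is valid. By induction, (4) holds for all $k$.

*Step 3: passing between blocks.* Let $G_j=\beta+\max_{0\le k\le K}\sum_{s\le k}X_j^s$. Then $G_{H+1}=\beta$, $G_j\ge1$, and $T_j^k\le G_{j^+}$.

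Suppose that $U_j^k>Q_j^*(z_j^k)$. Then $U_j^k$ is the positive score of some sample $f$. Hence $U_j^k\le f(z_j^k)$, and the penalty in (2) is less than $1$. By validity,

$$\sum_{s<k}|f-Q_j^*|(z_j^s)\le2T_j^k\le2G_{j^+}.$$

Lemma A.3 now gives $\sum_k(U_j^k-Q_j^*(z_j^k))_+\le1+d_E+2d_EG_{j^+}\ln K$. Adding the second inequality in (4),

$$G_j\le\beta+1+d_E+(2d_E\ln K+1)G_{j^+}\le DG_{j^+}.$$

Therefore $G_1\le D^{\lceil H/\ell\rceil}\beta$.

*Step 4: the regret.* By Lemma A.2 and Step 1,

$$\mathrm{Regret}(K)\le3+\sum_k\mathbb E_kX_1\le3+\sqrt{K\iota}+\sum_kX_1^k\le G_1 .$$

This proves the first claim. For the stated $\ell$, both $A^{\ell-1}$ and $D^{\lceil H/\ell\rceil-1}$ are at most $\exp(\sqrt{H\ln A\ln D})$. If $\delta\le\eta$, then $\Lambda\delta K\le\sqrt{\Lambda K\iota}$, and (3) follows. ∎

### A.2 Useful Lemmas

**Lemma A.1.** *For each $h$, with probability at least $1-2\zeta/(5H)$, for all $k\le K$,*

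$$\sum_{s\le k}(F_h^s-\tilde F_h^s)\le\sum_{s\le k}\mathbb E_s[y_h-u_h]+103\sqrt{\Lambda K\iota}+\Lambda+6\Lambda\delta K .$$

*Proof.* Let $\mathcal Z_k=\int\prod_{s\le k}(1-\eta g_h^s(f))^{-1}p_0^h(df)$. We bound $\ln\mathcal Z_k$ from both sides.

Write $\Delta=\mathbb E_k[|q_h^k(\chi_h)-\omega_h|/\omega_h]$. For $|t|\le1/2$ we have $(1-t)^{-1}\le1+t+2t^2$. Using $\omega_h\ge6\eta$ and Proposition 4.6,

$$\begin{aligned}\mathbb E_k\frac{\mathcal Z_k}{\mathcal Z_{k-1}}&\le1+\eta\,\mathbb E_k\frac{q_h^k(\chi_h)(y_h-u_h)}{\omega_h}+18\eta^2\,\mathbb E_k\frac{q_h^k(\chi_h)}{\omega_h^2}\\&\le1+\eta\big(\mathbb E_k[y_h-u_h]+3\Delta\big)+18\eta^2\Big(\Lambda+\frac\Delta{6\eta}\Big)\\&\le\exp\big(\eta\,\mathbb E_k[y_h-u_h]+\eta\Lambda(102\eta+6\delta)\big).\end{aligned}$$

Apply Ville's inequality for nonnegative supermartingales. Except with probability $\zeta/(5H)$, for all $k$,

$$\ln\mathcal Z_k\le\eta\sum_{s\le k}\mathbb E_s[y_h-u_h]+\eta\Lambda K(102\eta+6\delta)+\ln(5H/\zeta).$$

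Next fix $f\in\mathcal B_h$. If $|Q_h^*-u_h|>1/K$, then $\chi_h(f)=\mathbf 1\{Q_h^*>u_h\}$. Hence in all cases $\chi_h(f)(Q_h^*-u_h)\ge(Q_h^*-u_h)_+-1/K$.

Condition on everything up to the choice of $a_h$. This fixes $\chi_h$, $u_h$ and $\omega_h$. The conditional mean of $y_h$ is $Q_h^*$ minus that of $V_{h+1}^*(x_{h+1})-v_{h+1}$. Therefore

$$\mathbb E_kg_h(f)\ge \mu_k:=F_h^k-\tilde F_h^k-\Lambda/K .$$

Let $\mathcal Y_k=\int\prod_{s\le k}(1-\eta g_h^s(f))\,p_0^h(df\mid\mathcal B_h)$. Then $\mathcal Y_k\exp(\eta\sum_{s\le k}\mu_s)$ is a nonnegative supermartingale, and Jensen's inequality gives $\mathcal Z_k\ge e^{-\kappa}/\mathcal Y_k$. Thus, except with probability $\zeta/(5H)$, for all $k$,

$$\ln\mathcal Z_k\ge\eta\sum_{s\le k}\mu_s-\kappa-\ln(5H/\zeta).$$

Combine the two bounds and use $\iota/\eta=\eta\Lambda K=\sqrt{\Lambda K\iota}$. ∎

**Lemma A.2.** *In a valid episode, for each anchor $j$, the conditional mean of $(V_j^*(x_j)-U_j)_+$, given the history up to $x_j$, is at most $3/K$.*

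*Proof.* Consider (2) for an optimal action. By validity, every $f\in\mathcal B_j$ has zero penalty, so its score is at least $V_j^*(x_j)-1/K$. The exact posterior therefore gives mass at most $e^{\kappa}e^{-(\kappa+2)}<1/4$ to scores below $V_j^*(x_j)-2/K$. An approximate sample has such a score with probability at most $1/2$. All $\lceil\log_2K\rceil$ samples do so with probability at most $1/K$, and the deficit never exceeds $1$. ∎

The next lemma is the $\ell_1$ form of the eluder argument (Liu et al., 2022).

**Lemma A.3.** *Let $e_1,\dots,e_K\in[0,1]$. Suppose that whenever $e_k>0$, some $f_k\in\mathcal Q_j$ satisfies $e_k\le|f_k-Q_j^*|(z^k)$ and $\sum_{s<k}|f_k-Q_j^*|(z^s)\le T$. Then $\sum_ke_k\le1+d_E+d_ET\ln K$.*

*Proof.* Fix $t\ge1/K$ and create $\lfloor T/t\rfloor+1$ empty lists. Process the indices with $e_k>t$ in order. Append $z^k$ to a list on which the sum of $|f_k-Q_j^*|$ is at most $t$, which exists by averaging. Each list is $t$-independent, so at most $(T/t+1)d_E$ indices have $e_k>t$. Integrate over $t\in[1/K,1]$. The range $t<1/K$ contributes at most $1$. ∎

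### A.3 Analysis of Sampling Error

**Proof of Proposition 4.6.** Let $h$ lie in the block of $j$. For any quantities $\psi(a)$ determined before the action is drawn, the conditional mean of $\psi(a_h)/\omega_h$ is $\sum_{a\in\mathcal A_h}\psi(a)/\bar\omega_h$. Taking $\psi=1$ and using induction,

$$\mathbb E_k[1/\omega_h]=\mathbb E_k[|\mathcal A_h|/\bar\omega_h]=2A^{h-j}\le\Lambda .$$

Now condition on everything before Step 3 of Algorithm 1, and let $q'$ be the sampler's law. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function of $M$ samples has uniform error above $t$ with probability at most $2e^{-2Mt^2}$. For each $a$, this gives

$$\mathbb E\sup_{u_h,\vartheta}|\hat q(\chi_{h,a})-q'(\chi_{h,a})|\le2\eta .$$

Also $|q'(\chi_{h,a})-q_h^k(\chi_{h,a})|\le\delta$. Taking $\psi(a)=|q_h^k(\chi_{h,a})-\omega_h(a)|$ bounds the second expectation by

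$$2A^{h-j}(\gamma_h+2\eta+\delta)\le\Lambda(14\eta+\delta).\qquad∎$$

## B Proof for Linear $Q^*$

We maintain the invariant that $\mathcal E_h$ contains the ball of radius $\rho$ around $\theta_h^*$.

**Lemma B.1.** *If $|\langle g,\theta\rangle-t|\le\|S_h^\top g\|/(4\sqrt d)$ on that ball, then $\mathrm{Cut}_h(g,t)$ preserves the invariant and at least halves the volume.*

*Proof.* On the ball, the two terms defining the new ellipsoid are at most $1-\frac1{2d}$ and $\frac1{2d}$. In the coordinates $v$, their sum is a nonnegative quadratic whose matrix has determinant at least $8(1-\frac1{2d})^{d-1}\ge4$. ∎

The cuts in Step 1 of Algorithm 2 satisfy this condition, because $|\theta_i|\le2B$ on the ball. After Step 1 we have $w_h\le\bar w$ everywhere.

Within an epoch, define

$$e_h=Q_h^*(z_h)-m_h,\qquad \Phi_h=\frac{e_h^p}{b_h^{p-1}},\qquad \Psi_h=\Phi_h+(p-1)b_h,\qquad Z_h=\frac1p\sum_k\Psi_h^k .$$

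All four are zero at stage $H+1$. Since $p$ is even, the tangent inequality for the $p$-th power gives

$$\frac{e^p}{b^{p-1}}\ge p\,t^{p-1}e-(p-1)t^pb\qquad(e,t\in\mathbb R,\ b>0),\tag{5}$$

with equality at $t=e/b$. Taking $t=\pm1$ shows that $\sum_k|e_h^k|\le Z_h$.

**Lemma B.2.** *Suppose that the invariant holds at the start of an epoch. For each $h$, with probability at least $1-\zeta'$,*

$$(1-\alpha)Z_h\le\lambda Z_{h+1}+(W_h+2n\rho)/L .$$

*Proof.* Write $\theta_h^*=\hat\theta_h+S_hv$ with $\|v\|\le1$, and let $\xi=(1,v)^{\otimes p}$. Then $\|\xi\|\le2^{p/2}$ and $\langle\xi,c(m)^{\otimes p}\rangle=(Q_h^*(z_h)-m)^p$. Let $w=w_h(z_h)$.

*Sizes.* We have $|e_h|\le2w$, $\|c(m_h)\|\le\sqrt2w$, and $w/L\le b_h\le2\bar w$. Every forecast has absolute value at most $3\bar w$. Hence $|y_h-m_h|$ and $|\lambda b_{h+1}-b_h|$ are at most $C_0$, and

$$\|\Gamma_h\|\le2pC_0(\sqrt2L)^p .$$

Projected gradient ascent from $0$ with step size $s$ has regret at most $\|\xi\|^2/(2s)+\frac s2\sum_k\|\Gamma_h^k\|^2$ against $\xi$, for any sequence of gradients (Zinkevich, 2003). With our step size,

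$$\sum_k\langle\Gamma_h^k,\xi-\Xi_h^k\rangle\le2pC_0(2L)^p\sqrt n .\tag{6}$$

Below, expectations are conditional on earlier episodes and on a value $J\le h$.

*The gain of $\xi$.* Put $t=e_h/b_h$. We have $t\le0$ in case (i), $t\ge0$ in case (ii), and $t^p\ge0$ always. The definitions of $\Delta_1$ and $\Delta_2$ therefore give

$$\langle\Gamma_h,\xi\rangle=p\,t^{p-1}\Delta_1+(p-1)t^p\Delta_2\ge p\,t^{p-1}(y_h-m_h)+(p-1)t^p(\lambda b_{h+1}-b_h).$$

Let $e'=V^*_{h+1}(x_{h+1})-\max_am_{h+1,a}$. Given the history through $a_h$, the variables $y_h-m_h$ and $e_h-e'$ have the same mean. By (5),

$$\mathbb E\langle\Gamma_h,\xi\rangle\ge\mathbb E\Big[\Phi_h-\frac{(e')^p}{(\lambda b_{h+1})^{p-1}}\Big],$$

where the last fraction is read as $0$ when $h=H$.

For $h<H$, we have $(e')^p\le\sum_a(Q^*_{h+1}(x_{h+1},a)-m_{h+1,a})^p$. Each action is played with probability at least $\alpha/A=\lambda^{-p}$, and $b_{h+1}$ does not depend on the action. Therefore

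$$\mathbb E\langle\Gamma_h,\xi\rangle\ge\mathbb E[\Phi_h-\lambda\Phi_{h+1}].\tag{7}$$

*The gain of $\Xi_h$.* Let $\sigma=P(m_h)_+/b_h^p\in[0,1]$. The term $-P'(m_h)\Delta_1/b_h^{p-1}$ is nonpositive in cases (i) and (ii), and at most $C_0/n$ in case (iii). Hence

$$\langle\Gamma_h,\Xi_h\rangle\le\frac{C_0}n+(p-1)\sigma(\lambda b_{h+1}-b_h)\le\frac{C_0}n+(p-1)(\lambda b_{h+1}-\sigma b_h).$$

When $a_h=a_h^\dagger$, either $\sigma=1$ or $b_h=(w+\rho)/L$. This action has probability at least $1-\alpha$, so $(1-\alpha)\mathbb Eb_h\le\mathbb E[\sigma b_h+(w+\rho)/L]$. Consequently,

$$\mathbb E\langle\Gamma_h,\Xi_h\rangle\le\frac{C_0}n+(p-1)\,\mathbb E\Big[\lambda b_{h+1}-(1-\alpha)b_h+\frac{w+\rho}L\Big].\tag{8}$$

*Concentration.* By (7) and (8), the variable

$$Y=\mathbf 1\{J\le h\}\Big[(1-\alpha)\Psi_h-\lambda\Psi_{h+1}-(p-1)\frac{w+\rho}L-\langle\Gamma_h,\xi-\Xi_h\rangle-\frac{C_0}n\Big]$$

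has nonpositive mean given earlier episodes. The inner product is at most $4pC_0(2L)^p$ in absolute value. Since $\Phi_h\le2\bar w(2L)^{p-1}$ at every stage, the remaining terms total at most $pC_0(2L)^p$ in absolute value. By Azuma's inequality, with probability at least $1-\zeta'$,

$$\sum_kY^k\le5pC_0(2L)^p\sqrt{2n\ln(1/\zeta')}.$$

Add (6) and divide by $p$. Because $\Psi_{h+1}\ge0$, its sum over episodes with $J\le h$ is at most $pZ_{h+1}$. We obtain

$$(1-\alpha)Z_h\le\lambda Z_{h+1}+\frac{W_h+n\rho}L+11C_0(2L)^p\sqrt{n\ln(1/\zeta')}.$$

By the choice of $n$, the last term is at most $n\rho/L$. ∎

**Proof of Theorem 4.8.** Consider an epoch that starts with the invariant, and let $\mu_h=\mathbb E_{\hat\pi}\max_aw_h(x_h,a)$. The event $J=h$ has probability $1/H$, so each episode adds at least $\alpha\mu_h/(AH)$ to $W_h$ in conditional mean. By Azuma's inequality, except with probability $\zeta'$,

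$$W_h\ge n\alpha\mu_h/(AH)-n\rho .\tag{9}$$

Assume that (9) and Lemma B.2 hold for all $h$. Let $W^*=\max_h\lambda^hW_h$.

*The algorithm stops.* Then $W_h\le\tau n$, so (9) gives $\mu_h\le4AH^2\tau$. Since $|Q_h^*-\hat f_h|\le w_h$,

$$\mathbb E[V_1^*-V_1^{\hat\pi}]=\sum_h\mathbb E_{\hat\pi}[V_h^*(x_h)-Q_h^*(z_h)]\le2\sum_h\mu_h\le\varepsilon .$$

*The algorithm cuts.* Then $W^*>\tau n$, so $\lambda^hn\rho\le W^*/L$ for all $h$. Multiply Lemma B.2 by $\lambda^h$ and unroll it, using $(1-\alpha)^{-H}\le\exp(1)$ and $L\ge20$. This gives $\lambda^hZ_h\le3HW^*/L$. At the maximizing stage,

$$Z_h+n\rho\le\frac{(3H+1)W_h}L\le\frac{W_h}{4d^{3/2}} .$$

Let $(g,t)$ be the arguments of the cut in Step 4. For every $\theta$ within distance $\rho$ of $\theta_h^*$, we have $|\langle g,\theta\rangle-t|\le Z_h+n\rho$. Moreover,

$$\|S_h^\top g\|\ge\sum_k|(S_h^\top\phi^k)_i|\ge W_h/d .$$

Thus Lemma B.1 applies.

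*Termination.* While the invariant holds, comparing volumes shows that each stage receives at most $d\log_2(2B/\rho)$ cuts. The algorithm therefore returns within $N_0$ epochs without aborting. The total failure probability is at most $2HN_0\zeta'\le\zeta$.

*Cost.* Let $E=\sqrt{H\ln(A/\alpha)\ln(2L)}$. The choice of $p$ gives $\lambda^H\le \exp(E)$, $(2L)^p\le4L^2\exp(E)$ and $\lambda\le\sqrt{A/\alpha}$. Hence $nN_0$ is at most $\exp(4E)/\varepsilon^2$ times a polynomial in the stated parameters.

Each tensor has $(d+1)^p\le(2L)^p$ entries. Each bisection takes $O(p\ln(\bar wL/\rho)+\ln n)$ steps, and each cut takes $\mathrm{poly}(d)$ operations. The running time bound follows. ∎

## C Proof of the Lower Bound

**Proof of Theorem 4.10.** Set

$$E=\sqrt{H\ln A\ln d_E},\qquad y=E/\ln A,\qquad \ell=\lceil y/4\rceil,\qquad R=d_E^{1/4},\qquad \nu=R^{-1/\ell}.$$

The assumptions give $4\le y\le H$, so $\ell\le y/2\le H/2$. They also give $E\ge\ln d_E\ge8\ln H$. Hence

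$$A^{-\ell}\le e^{-E/4},\qquad \nu^{H-\ell}\le e^{-E/4},\qquad H\le e^{E/8}.\tag{10}$$

*The MDPs.* The states at stage $h$ are the action strings of length $h-1$, together with an absorbing state on which all values are zero. A *key* $\psi$ assigns an action to each string. Let $c_\psi(x)$ be the number of consecutive final actions of $x$ that agree with $\psi$ at the strings where they were taken. Define

$$f_{\psi,h}(x,a)=\nu^{\,h-\min\{c_\psi(xa),\,\ell\}}\in(0,1].$$

In the MDP $M_\psi$, if $c_\psi(xa)\ge\ell$ or $h=H$, the agent receives a Bernoulli reward with mean $f_{\psi,h}(x,a)$ and is absorbed. Otherwise it moves to $xa$ with no reward. In the latter case,

$$\max_{a'}f_{\psi,h+1}(xa,a')=\nu^{h-c_\psi(xa)}=f_{\psi,h}(x,a).$$

Thus $f_\psi=Q^*$ in $M_\psi$, and $V_1^*=1$.

Draw $N=A^{4H}$ independent uniformly random keys, and let $\mathcal Q_h$ consist of their functions. We establish two properties, each with probability greater than $1/2$.

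*Property 1: every path has a streak of length $\ell$ for at most a fraction $2HA^{-\ell}$ of the keys.* For a fixed path, a random key has such a streak with probability at most $HA^{-\ell}$. By Hoeffding's inequality, the fraction exceeds its mean by $A^{-H}$ with probability at most $\exp(-2A^{2H})$. Take a union bound over the $A^H$ paths.

*Property 2: every $\mathcal Q_h$ has eluder dimension at most $d_E$.* Say that a pair of keys *splits* $(x,a)$ if exactly one of them assigns $a$ to $x$. Let

$$u=\lceil AH\ln A\rceil,\qquad n_1=\max\{256u,\lceil2AR^2H^2\rceil\},\qquad n_2=32u .$$

Fix $n_1$ state-action pairs at stage $h$ with distinct states. Also fix $n_2$ pairs of keys, each containing a key absent from the preceding pairs. Given all other keys revealed so far, the new key causes splits independently across these states, each with probability at least $1/A$.

By a Chernoff bound, the probability that every pair has at most $n_1/(2A)$ splits is at most $\exp(-n_1n_2/(8A))$. The number of choices is at most

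$$A^{Hn_1}N^{2n_2}\le\exp(n_1n_2/(16A)).$$

With probability greater than $1/2$, no such configuration exists at any stage.

On this event, suppose that a $t$-independent sequence has length greater than $An_1+2n_2^2$. Its points are distinct, none is absorbing, and its witnessing pairs are distinct. Its first $An_1$ points include $n_1$ with distinct states. Fewer than $2n_2$ keys form fewer than $2n_2^2$ pairs. We can therefore greedily select $n_2$ later witnesses, each containing a new key.

All function differences are at most $R\nu^h$, so $t\le R\nu^h$. A split creates a difference of at least $\nu^h(R^{1/\ell}-1)\ge\nu^h/\ell$. Each selected witness therefore splits at most $R^2\ell^2\le n_1/(2A)$ earlier points, which is a contradiction.

The eluder dimension is thus at most $An_1+2n_2^2=O(A^3H^2\sqrt{d_E})$. Since $\sqrt{d_E}\ge(AH)^4$, this is at most $d_E$ for large $H_0$.

*Indistinguishability.* Fix keys with both properties, and choose the true key uniformly among them. Consider an algorithm that uses $n\le e^{E/16}$ episodes, and append one episode that executes its output.

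Couple this run with a run on the tree that has no absorption and no rewards. The latter run is independent of the true key. By Property 1 and (10), the two runs ever differ with probability at most

$$(n+1)\big(2HA^{-\ell}+\nu^{H-\ell}\big)\le6e^{-E/16}\le1/4$$

for large $H_0$. If they agree, the last episode earns nothing. The expected value of the output, averaged over keys, is therefore at most $1/4$. ∎

**Proof of Corollary 4.11.** The lower bound is Theorem 4.10. For the upper bound, run Algorithm 1 with uniform priors, exact sampling, $\zeta=1/4$ and $K=\lceil e^{CE}\rceil$, where $E$ is as above.

We have $\ln d_E\le E\le H\ln A$. For fixed $C$ and large $H_0$, each of $D,H,A,\iota$ is therefore at most $d_E^3\le e^{3E}$. By (3), $\mathrm{Regret}(K)/K\le e^{O(E)}/\sqrt K$, with an implied constant independent of $C$. This is at most $1/4$ for a sufficiently large absolute constant $C$. A uniformly chosen $\pi^k$ then has expected suboptimality at most $1/2$. ∎
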